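\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sm}{sm}

\title{When is a convex function with polyhedral hypodifferentials a finite maximum of smooth functions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The maximum of $k$ functions with Lipschitz continuous gradients has a hypodifferential with at most $k$ vertices that approximates it with a quadratic error. We study the converse: must a convex function on $\mathbb{R}^d$ with such a hypodifferential be a finite maximum of smooth functions, and how many are needed? In the first part of the paper we assume that the hypodifferential also approximates the gradient. We prove that the answer is then positive, and that the worst-case number of smooth functions is of order $2^k d$ for all $k \ge 2$ and $d \ge 1$. In the second part we drop this assumption and show that a finite representation is guaranteed if and only if $k \le 2$ or $d = 1$. The worst-case number is of order $d$ for $k = 2$, and is exactly $(3^{k-1} + 1)/2$ for $d = 1$. In Hilbert space the converse fails already for $k = 2$.
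\end{abstract}

\section{Introduction}

A hypodifferential, in the sense of Demyanov \cite{DemRub}, is a family of affine functions whose maximum approximates a nonsmooth function near a given point. Dolgopolik \cite{Dolgopolik} proved that the method of hypodifferential descent minimizes a convex function at the rate $\mathcal{O}(1/n)$. His main assumptions are that these affine functions are minorants (\textit{amenability}) and that the error is uniformly quadratic (\textit{Lipschitzian approximation}). A general theory and an accelerated method were given in \cite{Dolgopolik2}, and strongly convex finite maxima were treated by Abbasov \cite{Abbasov}.

On a bounded set, every finite convex function on $\mathbb{R}^d$ has a hypodifferential with both properties \cite[Remark~3.3]{Dolgopolik}, but in general it has infinitely many extreme points. A step of the method reduces to a quadratic program in $k$ variables when the hypodifferential is a polytope with $k$ vertices. The calculus of \cite{Dolgopolik} produces such polytopes by taking sums and maxima of smooth convex functions, and every function obtained in this way is a finite maximum of smooth functions. The main goal of this article is to find out whether there are any other examples, and how the number of vertices is related to the number of smooth functions.

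Representations by maxima of \textit{infinite} families of smooth functions are well understood \cite{Rockafellar,DudaZajicek}. It is also known that a finite formula built from smooth functions and absolute values yields piecewise affine models with a quadratic error \cite{Griewank}. Recent first-order methods assume that the objective function is a finite maximum \cite{HanLewis}, or has finitely many smooth regions \cite{ZhangSra,LinZhang}, without requiring the pieces to be known. We are not aware of any result that recovers finitely many smooth pieces from local models. The difficulty is that the vertices carry no labels: as the point moves they can merge, split and change places.

Let $N(k, d)$ be the least number such that every convex function on $\mathbb{R}^d$ having a Lipschitzian approximation with at most $k$ vertices is the maximum of $N(k, d)$ functions with Lipschitz continuous gradients. Let $N_*(k, d)$ be the same number for hypodifferentials that also approximate the gradient (condition \eqref{GradApprox} below). Both numbers equal one for $k = 1$. For $k \ge 2$ we prove that
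\[
  2^{k-2} \Big\lfloor \frac{d+3}{2} \Big\rfloor \le N_*(k, d) \le (7d + 2) 2^k, \qquad N_*(k, 1) = 2^{k-1},
\]
and
\[
  N(k, d) = \begin{cases}
    (3^{k-1} + 1)/2, & \text{if } d = 1, \\
    N_*(2, d), & \text{if } k = 2, \\
    + \infty, & \text{if } k \ge 3 \text{ and } d \ge 2.
  \end{cases}
\]
The upper bound for $N_*$ comes from a theorem on splitting a mapping into Lipschitz pieces, which does not involve convexity. The factor $d$ in the lower bound comes from the Borsuk--Ulam theorem.

The paper is organized as follows. Section~\ref{Sect_Prelim} contains the definitions and reduces the problem to a question about the gradient. The number $N_*(k, d)$ is studied in Section~\ref{Sect_Grad}, and the number $N(k, d)$ in Section~\ref{Sect_General}.

\section{Preliminaries}
\label{Sect_Prelim}

For a convex function $f \colon \mathbb{R}^d \to \mathbb{R}$, let $D_f$ be the dense set of points at which $f$ is differentiable. We write $T_x f(y) = f(x) + \langle \nabla f(x), y - x \rangle$, and denote by $C^{1,1}$ the class of functions with globally Lipschitz continuous gradients. Let $\sm(f) \in \mathbb{N} \cup \{ + \infty \}$ be the least number of $C^{1,1}$ functions whose maximum is $f$.

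A \textit{$k$-field} is a mapping $A$ that assigns to each point $x$ a nonempty set $A(x)$ of at most $k$ affine functions. Put $\Phi_x = \max_{\ell \in A(x)} \ell$, and consider the condition
\begin{equation} \label{LipApprox}
  | f(y) - \Phi_x(y) | \le \frac{L}{2} \| y - x \|^2 \quad \forall x, y \in \mathbb{R}^d.
\end{equation}
It means precisely that
\begin{equation} \label{Hypodiff}
  \underline{d} f(x) = \co\big\{ (\ell(x) - f(x), \nabla \ell) \bigm| \ell \in A(x) \big\}
\end{equation}
is a hypodifferential mapping that is a Lipschitzian approximation of $f$ with constant $L$ in the sense of \cite{Dolgopolik}. Every Lipschitzian approximation by polytopes with at most $k$ vertices has this form. It is \textit{amenable} if $\Phi_x \le f$ for all $x$, and \textit{continuous} if \eqref{Hypodiff} is Hausdorff continuous in $x$.

For $k = 1$ condition \eqref{LipApprox} is equivalent to the Lipschitz continuity of the gradient. The direct extension of the latter property to $k$-fields is
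\begin{equation} \label{GradApprox}
  \dist\big( \nabla f(y), V(x) \big) \le L \| y - x \| \quad \forall x \in \mathbb{R}^d, \; y \in D_f,
\end{equation}
where $V(x) = \{ \nabla \ell \mid \ell \in A(x) \}$. By \eqref{LipApprox} one has $\nabla f(y) \in V(y)$ for $y \in D_f$. Hence \eqref{GradApprox} follows from \eqref{LipApprox} whenever $V(\cdot)$ is $L$-Lipschitz in the Hausdorff metric.

\begin{definition}
The class $\mathcal{F}(k, d)$ consists of the convex functions on $\mathbb{R}^d$ for which some $k$-field satisfies \eqref{LipApprox} with some $L > 0$. The class $\mathcal{G}(k, d)$ is defined in the same way by \eqref{LipApprox} and \eqref{GradApprox} together. The suprema of $\sm(f)$ over these classes are denoted by $N(k, d)$ and $N_*(k, d)$, respectively.
\end{definition}

If a convex function $f$ is the maximum of $f_1, \ldots, f_k \in C^{1,1}$, then the field $A(x) = \{ T_x f_1, \ldots, T_x f_k \}$ shows that $f \in \mathcal{G}(k, d)$. The next lemma allows us to ignore convexity and amenability when constructing examples.

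\begin{lemma} \label{Lemma_Convexify}
Let an arbitrary function $\varphi$ and a $k$-field $A$ satisfy \eqref{LipApprox}, and let $q = L \| \cdot \|^2$. Then $f = \varphi + q$ is strongly convex, and the $k$-field $A(x) + T_x q$ defines an amenable Lipschitzian approximation of $f$.
\end{lemma}

\begin{proof}
Since $q(y) - T_x q(y) = L \| y - x \|^2$, one has
\[
  \frac{L}{2} \| y - x \|^2 \le f(y) - \Phi_x(y) - T_x q(y) \le \frac{3L}{2} \| y - x \|^2 .
\]
In particular, for each $x$ there is an affine function $\ell$ with $\ell(x) = f(x)$ and $f \ge \ell + \frac{L}{2} \| \cdot - x \|^2$. This is strong convexity.
\end{proof}

Let us express $\sm(f)$ in terms of the gradient. The construction below is a variant of the convex $C^{1,1}$ interpolation theorems of \cite{AzagraMudarra,Taylor}. We give a direct proof, since our interpolant must also stay below $f$.

\begin{proposition} \label{Prp_Criterion}
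Let $f$ be convex. Then $\sm(f) \le n$ if and only if $D_f$ is the union of $n$ sets on each of which $\nabla f$ is $M$-Lipschitz for some $M > 0$. In this case the $n$ functions can be chosen with $3M$-Lipschitz gradients. If $f$ is $\mu$-strongly convex, they can instead be chosen convex with $(M^2/\mu)$-Lipschitz gradients.
\end{proposition}

\begin{proof}
If $f = \max_i f_i$, then $\nabla f = \nabla f_i$ on $\{ x \in D_f \mid f(x) = f_i(x) \}$. This proves necessity.

Let $f$ be $\mu$-strongly convex, and let $\nabla f$ be $M$-Lipschitz on a nonempty set $S \subseteq D_f$. Put $\theta = \mu / M^2$. For a finitely supported probability measure $\lambda$ on $S$ define
\[
  v_{\lambda} = \sum_x \lambda_x \nabla f(x), \quad
  \sigma_{\lambda} = \sum_x \lambda_x \| \nabla f(x) - v_{\lambda} \|^2, \quad
  \ell_{\lambda} = \sum_x \lambda_x T_x f + \frac{\theta}{2} \sigma_{\lambda}.
\]
For any $z \in \mathbb{R}^d$ one has
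\[
  \sigma_{\lambda} = \frac12 \sum_{x, y} \lambda_x \lambda_y \| \nabla f(x) - \nabla f(y) \|^2
  \le \frac{M^2}{2} \sum_{x, y} \lambda_x \lambda_y \| x - y \|^2 \le M^2 \sum_x \lambda_x \| z - x \|^2 .
\]
Since $T_x f(z) + \frac{\mu}{2} \| z - x \|^2 \le f(z)$, it follows that $\ell_{\lambda} \le f$. Thus $G = \sup_{\lambda} \ell_{\lambda}$ is convex, $G \le f$, and $G = f$ on $S$.

For $\overline{\lambda} = (\lambda + \lambda')/2$ and $w = v_{\lambda} - v_{\lambda'}$ one has $\sigma_{\overline{\lambda}} = (\sigma_{\lambda} + \sigma_{\lambda'})/2 + \| w \|^2/4$. Therefore
\[
  \ell_{\lambda}(z + h) + \ell_{\lambda'}(z - h)
  = 2 \ell_{\overline{\lambda}}(z) + \langle w, h \rangle - \frac{\theta}{4} \| w \|^2
  \le 2 G(z) + \frac{\| h \|^2}{\theta}.
\]
Hence $0 \le G(z + h) + G(z - h) - 2 G(z) \le \| h \|^2 / \theta$, so $G$ has a $(1/\theta)$-Lipschitz gradient. The maximum of the functions $G$ corresponding to the $n$ sets equals $f$ on $D_f$, and by continuity everywhere.

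If $f$ is merely convex, apply this construction to $f + \frac{M}{2} \| \cdot \|^2$, for which $1/\theta = 4M$, and subtract $\frac{M}{2} \| \cdot \|^2$. The Hessians of the resulting functions lie between $-MI$ and $3MI$ almost everywhere.
\end{proof}

For $d = 1$, call a finite set $P \subset D_f$ \textit{$M$-steep} if $f'(y) - f'(x) > M(y - x)$ for all $x < y$ in $P$. It suffices to check this for neighbouring points. The use of Dilworth's theorem to cover a set by Lipschitz graphs, as in the next corollary, is well known (cf.~\cite{ACP}).

\begin{corollary} \label{Crlr_Steep}
Let $f \colon \mathbb{R} \to \mathbb{R}$ be convex. Then $\sm(f) \le n$ if and only if for some $M > 0$ there is no $M$-steep set of $n + 1$ points.
\end{corollary}

\begin{proof}
Order $D_f$ by setting $x \preceq y$ if $x \le y$ and $f'(y) - f'(x) \le M(y - x)$. The chains are the sets on which $f'$ is $M$-Lipschitz, and the finite antichains are the $M$-steep sets. By Dilworth's theorem \cite{Dilworth}, a partially ordered set is a union of $n$ chains if and only if it has no antichain of $n + 1$ elements. It remains to apply Proposition~\ref{Prp_Criterion}.
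\end{proof}

\section{Hypodifferentials that approximate the gradient}
\label{Sect_Grad}

\subsection{Splitting a mapping into Lipschitz pieces}

In this subsection $| \cdot |$ is the maximum norm on $\mathbb{R}^d$, and diameters of subsets of $\mathbb{R}^d$ are taken in this norm. Let $D \subseteq \mathbb{R}^d$, let $Y$ be a normed space, and let $g \colon D \to Y$. The \textit{rank} $\kappa(S)$ of a nonempty set $S \subseteq D$ is the least $j$ with the following property: for every $x \in S$ there is a set $V \subset Y$ of at most $j$ points such that
\[
  \dist(g(y), V) \le | y - x | \quad \forall y \in S.
\]
Clearly, $1 \le \kappa(S') \le \kappa(S)$ if $S' \subseteq S$. The next lemma is an analogue of the decomposition of Lipschitz $Q$-valued functions into simpler ones \cite{DeLellisSpadaro}.

\begin{lemma} \label{Lemma_Split}
Let $\kappa(S) < + \infty$, and let $S_1, \ldots, S_m \subseteq S$ be nonempty sets whose union has diameter at most $\delta$. If $\dist(g(S_i), g(S_j)) > 2 \delta$ for $i \ne j$, then $\kappa(S_i) \le \kappa(S) - m + 1$ for all $i$.
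\end{lemma}

\begin{proof}
Fix $x \in S_i$, and take $V$ from the definition of $\kappa(S)$. The sets $V_j = \{ v \in V \mid \dist(v, g(S_j)) \le \delta \}$ are nonempty and pairwise disjoint. Hence $V_i$ has at most $\kappa(S) - m + 1$ points, and $\dist(g(y), V_i) \le |y - x|$ for all $y \in S_i$.
\end{proof}

Let us explain the idea behind the following theorem. Every point starts with all $N$ colours. We pass from large scales to small ones, and whenever the values of $g$ break into several groups, the groups share the available colours equally. By Lemma~\ref{Lemma_Split} this leaves each point a fraction of at least $2^{1-k}$. A point also loses $\mathcal{O}(d)$ colours at each break, because neighbouring cubes make their choices independently. With suitable weights these losses form a geometric series. The diagonally shifted nested grids that we use are due to Chan \cite{Chan}.

\begin{theorem} \label{Thrm_Covering}
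Let $\kappa(D) \le k$, $N = (7d + 2) 2^k$ and $K = 2N + 1$. Then $D$ is the union of $N$ sets on each of which $\| g(x) - g(y) \| \le 16 k K^2 |x - y|$.
\end{theorem}

\begin{proof}
We must properly colour, with colours $c \in \{ 0, \ldots, N - 1 \}$, the graph whose edges are the pairs violating this inequality. A graph is $N$-colourable if all its finite subgraphs are \cite{deBruijnErdos}, so we may assume that $D$ is finite. Note that $K > 32 k$.

\textit{1. Cubes and clusters.} Put $h_n = K^{-n}$ for $n \in \mathbb{Z}$, and $e = (1, \ldots, 1)$. For $z \in \mathbb{Z}^d$ define the cubes and the \textit{window}
\[
  Q_{c,n}(z) = h_n \Big( z + \frac{c}{N} e + [0, 1)^d \Big), \qquad W_n(z) = h_n \big( z + [-1, 3]^d \big).
\]
The window has diameter $4 h_n$ and contains the $h_n$-neighbourhood of $Q_{c,n}(z)$ for every $c$. Let $z_{c,n}(x)$ be the unique $z$ with $x \in Q_{c,n}(z)$.

Since $K \equiv 1 \pmod N$, each cube $Q_{c,n}(z)$ is the union of $K^d$ cubes $Q_{c,n+1}(z')$. Call such a subcube \textit{outer} if it is the first or the last one in some coordinate. The subcube containing $x$ is outer if and only if $x_i / h_n - c/N \in \mathbb{Z} + [-1/K, 1/K)$ for some $i$. As $2/K < 1/N$, for given $x$ and $n$ this happens for at most $d$ colours.

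Join two points $x, y \in D \cap W_n(z)$ if $\| g(x) - g(y) \| \le 8 h_n$, and call the connected components the \textit{clusters} of $W_n(z)$. Lemma~\ref{Lemma_Split} applies to distinct clusters of one window, with $\delta = 4 h_n$. The set $g(D \cap W_n(z))$ is covered by $k$ balls of radius $4 h_n$, and the centres assigned to two joined points are at most $16 h_n$ apart. Hence every cluster $U$ satisfies
\begin{equation} \label{ClusterDiam}
  \diam g(U) \le 16 (k - 1) h_n + 8 h_n < 16 k h_n .
\end{equation}
Let $U_{c,n}(x)$ be the cluster of $W_n(z_{c,n}(x))$ containing $x$, and put
\[
  B_n(x) = \big\{ y \in D \bigm| |y - x| \le h_n, \; \| g(y) - g(x) \| \le h_n \big\}.
\]
Then for every colour $c$ one has
\begin{equation} \label{Sandwich}
  B_n(x) \subseteq U_{c,n}(x) \subseteq B_{n-1}(x).
\end{equation}
Call a cluster $U'$ of $W_{n+1}(z')$ \textit{exposed} if $\dist(g(y), g(U')) < 16 k h_{n-1}$ for some $y \in (D \cap W_{n+1}(z')) \setminus U'$. In this case $U' \cup \{ y \} \subseteq B_{n-2}(x)$ for each $x \in U'$, by \eqref{ClusterDiam} and the inequality $K > 32k$. Lemma~\ref{Lemma_Split} then gives
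\begin{equation} \label{Exposed}
  \kappa(U') < \kappa(B_{n-2}(x)) \quad \forall x \in U'.
\end{equation}

\textit{2. The colouring.} Choose $n_0$ with $\diam g(D) \le 8 h_{n_0}$. For $n \ge n_0$ each colour will \textit{select} at most one cluster in each window $W_n(z)$. A window of level $n_0$ has at most one cluster, and all colours select it.

Suppose that the selections of level $n$ have been made. For $z, z' \in \mathbb{Z}^d$ and a cluster $U$ of $W_n(z)$, let $\Lambda(z, U, z')$ be the set of colours $c$ that select $U$ in $W_n(z)$ and satisfy $Q_{c,n+1}(z') \subset Q_{c,n}(z)$. For fixed $z'$ these sets are pairwise disjoint. Let $U_1, \ldots, U_m$ be the clusters of $W_{n+1}(z')$ contained in $U$. If $m \ge 1$, deal out the colours of $\Lambda(z, U, z')$, in increasing order, cyclically to $U_1, \ldots, U_m$. A colour $c$ selects in $W_{n+1}(z')$ the cluster to which it is dealt, unless this cluster is exposed and $Q_{c,n+1}(z')$ is outer. No other selections are made.

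Let $C_n(x)$ be the set of colours $c$ that select $U_{c,n}(x)$ in $W_n(z_{c,n}(x))$. By construction $C_{n+1}(x) \subseteq C_n(x)$. Put
\[
  D_c = \{ x \in D \mid c \in C_n(x) \text{ for all } n \ge n_0 \}.
\]

\textit{3. The sets $D_c$ cover $D$.} Fix $x \in D$. The numbers $\kappa_n = \kappa(B_n(x))$ form a nonincreasing sequence in $\{ 1, \ldots, k \}$. Define
\[
  P_n = \sum_{c \in C_n(x)} 2^{- \kappa(U_{c,n}(x))}.
\]
Then $P_{n_0} \ge N 2^{-k} = 7d + 2$. Let us estimate $P_n - P_{n+1}$.

As $c$ runs from $0$ to $N - 1$, each coordinate of $z_{c,n}(x)$ and of $z_{c,n+1}(x)$ changes at most once. Hence the colours split into at most $2d + 1$ intervals $J$ on which $z = z_{c,n}(x)$ and $z' = z_{c,n+1}(x)$ are constant. The clusters $U = U_{c,n}(x)$ and $U' = U_{c,n+1}(x)$ are then also constant on $J$, and $U' \subseteq U$ by \eqref{Sandwich}. Moreover,
\[
  C_n(x) \cap J = \Lambda(z, U, z') \cap J.
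\]
This set consists of consecutive elements of $\Lambda(z, U, z')$, say $a$ of them. At least $\lfloor a/m \rfloor$ of them are dealt to $U'$, where $m$ is as in part~2. By Lemma~\ref{Lemma_Split},
\[
  2^{-\kappa(U')} \ge 2^{m-1} 2^{-\kappa(U)} \ge m 2^{-\kappa(U)}.
\]
If $m = 1$, dealing does not decrease the contribution of $J$ to the sum. If $m \ge 2$, it decreases this contribution by at most $2^{-\kappa(U')} \le 2^{-\kappa_{n+1}}$, and \eqref{Sandwich} gives $\kappa_{n+1} \le \kappa(U') < \kappa(U) \le \kappa_{n-1}$.

The rule on outer cubes removes at most $d$ further colours, each of weight at most $2^{-\kappa_{n+1}}$. By \eqref{Sandwich} and \eqref{Exposed} it removes none unless $\kappa_{n+1} < \kappa_{n-2}$.

For given $j$ and $s$ there are at most $s$ indices $n$ with $\kappa_{n+1} = j < \kappa_{n+1-s}$. Consequently, for all $n \ge n_0$,
\[
  P_n \ge P_{n_0} - \big( 2 (2d + 1) + 3d \big) \sum_{j=1}^{k-1} 2^{-j} > 0.
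\]
Thus the nested finite sets $C_n(x)$ are nonempty, and $x$ belongs to some $D_c$.

\textit{4. The Lipschitz estimate.} Let $x, y \in D_c$ and $g(x) \ne g(y)$. Choose $n$ with
\[
  16 k h_n \le \| g(x) - g(y) \| < 16 k h_{n-1}.
\]
Then $n > n_0$. Suppose that $|x - y| \le h_{n+1}$. The point $y$ lies in $W_{n+1}(z_{c,n+1}(x))$, but by \eqref{ClusterDiam} not in $U_{c,n+1}(x)$. Hence this cluster is exposed. Since $c \in C_{n+1}(x)$, the cube $Q_{c,n+1}(z_{c,n+1}(x))$ is not outer, and so $z_{c,n}(y) = z_{c,n}(x)$. The colour $c$ selects only one cluster in the corresponding window, so this cluster contains both $x$ and $y$. This contradicts \eqref{ClusterDiam}. Therefore $|x - y| > h_{n+1}$, and $\| g(x) - g(y) \| < 16 k K^2 |x - y|$.
\end{proof}

\begin{theorem} \label{Thrm_Upper}
Let $f \in \mathcal{G}(k, d)$ with constant $L$. Then $f$ is the maximum of $(7d + 2) 2^k$ functions whose gradients are $CL$-Lipschitz, where $C$ depends only on $k$ and $d$. If $d = 1$, then $2^{k-1}$ functions suffice. If $f$ is strongly convex, it is the maximum of the same number of convex $C^{1,1}$ functions.
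\end{theorem}

\begin{proof}
For $g = \nabla f / (\sqrt{d} L)$ condition \eqref{GradApprox} gives $\kappa(D_f) \le k$. It remains to apply Theorem~\ref{Thrm_Covering} and Proposition~\ref{Prp_Criterion}.

Let $d = 1$, and let $P$ be a $2^k L$-steep set with $2 \le \# P \le 2^{k-1} + 1$. Cut $P$ at a longest gap between neighbouring points. The images of the two parts under $g$ are more than $2 \diam P$ apart, so by Lemma~\ref{Lemma_Split} both parts have rank at most $\kappa(P) - 1$. Induction on $\# P$ gives $\# P \le 2^{\kappa(P) - 1} \le 2^{k-1}$. Hence Corollary~\ref{Crlr_Steep} applies with $M = 2^k L$.
\end{proof}

In particular, a convex function on $\mathbb{R}^d$ is a finite maximum of $C^{1,1}$ functions if and only if it belongs to $\mathcal{G}(k, d)$ for some $k$. The next example shows that strong convexity cannot be omitted from the last assertion of the theorem.

\begin{example}
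On $\mathbb{R}^3$ let $f = \max_{1 \le i \le n} \ell_i$, where $\ell_i(x) = i x_1 + i^2 x_2 + i^3 x_3 - i^4$. A quartic takes each value at most four times, so no five of the polyhedra $X_i = \{ f = \ell_i \}$ have a common point. The least radius of a cube meeting five given ones is the value of a linear program. It is therefore attained and positive. Hence for some $\delta > 0$ every ball of radius $\delta$ meets at most four sets $X_i$. Taking the corresponding functions $\ell_i$ as $A(x)$, one sees that $f \in \mathcal{G}(4, 3)$.

The polynomial $-(t - i)^2 (t - j)^2$ provides a point at which exactly $\ell_i$ and $\ell_j$ are active. Thus each $X_i$ has an interior point, and any two of these sets meet. A convex function $u \le f$ that touches $f$ at an interior point of $X_i$ satisfies $u \ge \ell_i$. If it does so for two indices $i \ne j$, it is not differentiable on $X_i \cap X_j$. Hence $f$ is not the maximum of fewer than $n$ differentiable convex functions.
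\end{example}

\subsection{Sharpness of the bound}

Call a field $A$ \textit{$L$-regular} if for any $x, y$ and $\ell \in A(x)$ there is $\ell' \in A(y)$ such that
\[
  \| \nabla \ell - \nabla \ell' \| \le L \| x - y \|, \qquad | \ell(x) - \ell'(x) | \le L \| x - y \|^2.
\]
Then $|\ell(y) - \ell'(y)| \le 2L \| x - y \|^2$ as well. It follows that the \textit{envelope} $\varphi(x) = \max_{\ell \in A(x)} \ell(x)$ satisfies \eqref{LipApprox} with constant $4L$, that $V(\cdot)$ is Lipschitz in the Hausdorff metric, and that the mapping \eqref{Hypodiff} is continuous.

The union of two regular fields is regular, and so is the field $A(x) + T_x h$ for $h \in C^{1,1}$. We say that $A$ is \textit{supported} in a set if $A(x) = \{ 0 \}$ outside this set. If $A$ is $L$-regular and supported in the open unit ball, then its \textit{copy}
\[
  x \mapsto \big\{ \rho^2 \ell\big( (\cdot - z)/\rho \big) \bigm| \ell \in A\big( (x - z)/\rho \big) \big\}
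\]
is $L$-regular and supported in the open ball $B(z, \rho)$.

\begin{lemma} \label{Lemma_Glue}
Let $A_n$ be $L$-regular fields supported in pairwise disjoint open balls $B_n$. Then the field equal to $A_n$ on $B_n$, and to $\{ 0 \}$ elsewhere, is $3L$-regular.
\end{lemma}

\begin{proof}
Only points $x$ and $y$ in different balls need to be considered. Put $r = \| x - y \|$. The segment $[x, y]$ leaves both balls. Hence $|\ell(x)| \le L r^2$ and $\| \nabla \ell \| \le L r$ for every $\ell$ attached to $x$, and the same bounds hold at $y$. The result follows from the triangle inequality.
\end{proof}

We use three classical facts. A compact $m$-dimensional manifold embeds smoothly in $\mathbb{R}^{2m+1}$, and a vector bundle of rank greater than $m$ over it has a smooth nowhere vanishing section \cite{Hirsch}. If the sphere $S^m$ is covered by $m + 1$ closed sets, then one of them contains two antipodal points. This is the Lusternik--Schnirelmann form of the Borsuk--Ulam theorem, and we apply it as in the lower bound for the chromatic number of Borsuk graphs \cite{Matousek}.

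\begin{theorem} \label{Thrm_Lower}
For any $k \ge 2$ and $d \ge 1$ there is a strongly convex function $f \in \mathcal{G}(k, d)$ that is not the maximum of fewer than $2^{k-2} \lfloor (d + 3)/2 \rfloor$ continuously differentiable functions. Its hypodifferential mapping can be chosen amenable and continuous, with $V(\cdot)$ Lipschitz in the Hausdorff metric.
\end{theorem}

\begin{proof}
Put $m = \lfloor (d - 1)/2 \rfloor$. We construct regular $k$-fields $A_k$ supported in the open unit ball. The envelope $\varphi_k$ will be nonnegative, and on this ball it will not be the maximum of fewer than $2^{k-2}(m + 2)$ functions of class $C^1$. The theorem then follows from Lemma~\ref{Lemma_Convexify}.

\textit{The case $k = 2$.} Let $\Sigma \subset B(0, 1/2)$ be a smoothly embedded copy of the projective space $\mathbb{RP}^m$, and let $p \colon S^m \to \Sigma$ be the double covering. Consider the pairs $(u, w)$ with $w$ normal to $\Sigma$ at $p(u)$, and identify $(u, w)$ with $(-u, -w)$. They form a vector bundle of rank $d - m > m$ over $\mathbb{RP}^m$. Hence there is a smooth field $\nu(u)$ of unit normals to $\Sigma$ at $p(u)$ with $\nu(-u) = - \nu(u)$.

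Take a tubular neighbourhood of $\Sigma$ in $B(0, 1/2)$ with nearest point projection $\pi$. Let $\psi$ be a smooth function that has compact support in it and equals one near $\Sigma$. The formula
\[
  h(x) = \psi(x) \langle x - \pi(x), \nu(u) \rangle, \quad \text{where } p(u) = \pi(x),
\]
defines a smooth function locally and up to sign. Extend it by zero, and put $A_2(x) = \{ T_x h, - T_x h \}$. Then $\varphi_2 = |h|$.

The Hessians of all local branches of $h$ are bounded by one constant $C$. Given $x, y$ and $\ell_0 \in A_2(x)$, divide $[x, y]$ into short segments $[x_{j-1}, x_j]$ of lengths $r_j$, each lying in the domain of a branch. Choose successively $\ell_j \in A_2(x_j)$ so that $\ell_{j-1}$ and $\ell_j$ are tangent to the same branch. Then $\| \nabla \ell_j - \nabla \ell_{j-1} \| \le C r_j$ and $|\ell_j(x) - \ell_{j-1}(x)| \le 2 C r_j \| x - y \|$. Summing over $j$ shows that $A_2$ is regular.

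Suppose that $\varphi_2 = \max_{1 \le i \le n} f_i$ near $\Sigma$ with $f_i \in C^1$. The closed sets
\[
  E_i = \{ u \in S^m \mid \nabla f_i(p(u)) = \nu(u) \}
\]
contain no antipodal pairs. Let us check that they cover $S^m$. For small $\tau > 0$ the function $\varphi_2$ is differentiable at $p(u) + \tau \nu(u)$, and its gradient there tends to $\nu(u)$ as $\tau \to 0$. Some $f_i$ is active along a sequence $\tau \to 0$, and then $u \in E_i$. Therefore $n \ge m + 2$.

\textit{From $k$ to $k + 1$.} Put $\rho_j = 4^{-j-1}$ and $B_j^{\pm} = B(\pm 4^{-j} e_1, \rho_j)$ for $j \ge 1$. These balls are pairwise disjoint, and $B_j^{\pm} \subset B(0, 1/2) \cap \{ \pm x_1 > 0 \}$. Let $A^{\pm}$ be the field obtained by Lemma~\ref{Lemma_Glue} from the copies of $A_k$ in the balls $B_j^{\pm}$. Let $\eta$ be a smooth function with compact support in the open unit ball that equals $x_1$ on $B(0, 1/2)$. Define
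\[
  A_{k+1}(x) = \big( A^+(x) + T_x \eta \big) \cup \big( A^-(x) - T_x \eta \big).
\]
This field is regular and supported in the unit ball, and $\varphi_{k+1} \ge |\eta| \ge 0$. At each point at least one of the sets $A^{\pm}(x)$ equals $\{ 0 \}$, so $A_{k+1}$ is a $(k + 1)$-field. Moreover,
\[
  \varphi_{k+1}(x) = \pm x_1 + \rho_j^2 \varphi_k\big( (x \mp 4^{-j} e_1) / \rho_j \big) \quad \forall x \in B_j^{\pm}.
\]
Let $\varphi_{k+1}$ be the maximum of finitely many functions $f_i \in C^1$. By the induction hypothesis, in each ball $B_j^{\pm}$ at least $2^{k-2}(m + 2)$ of them are active somewhere. The slopes of $A_k$ are bounded, so $\varphi_k$ is Lipschitz with some constant $C'$. If $f_i$ is active at $x \in B_j^{\pm}$, then $\| \nabla f_i(x) \mp e_1 \| \le C' \rho_j$. Since the gradients $\nabla f_i$ are continuous at the origin, for large $j$ no function is active both in $B_j^+$ and in $B_j^-$. Hence there are at least $2^{k-1}(m + 2)$ functions.
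\end{proof}

For $d = 1$ the bounds of Theorems~\ref{Thrm_Upper} and \ref{Thrm_Lower} coincide, so $N_*(k, 1) = 2^{k-1}$.

\begin{corollary}
On the Hilbert space $\ell_2$ there is a strongly convex function that has a continuous amenable Lipschitzian approximation by segments, but is not a finite maximum of $C^1$ functions on any neighbourhood of the origin.
\end{corollary}

\begin{proof}
Lemmas~\ref{Lemma_Convexify} and \ref{Lemma_Glue} hold in $\ell_2$ with the same proofs. For $m \ge 1$ write $x = (x', x'')$ with $x' \in \mathbb{R}^{2m+1}$. Multiply the function $h(x')$ constructed above by a smooth function of $\| x'' \|^2$ that equals one near zero and vanishes for $\| x'' \| \ge 1/2$. After multiplication by a small positive constant this gives a $1$-regular $2$-field supported in the unit ball. Restriction to $x'' = 0$ shows that its envelope requires $m + 2$ functions of class $C^1$. Place a copy of this field in $B_m^+$ for each $m$, and apply the two lemmas.
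\end{proof}

\section{Arbitrary Lipschitzian approximations}
\label{Sect_General}

We now assume only \eqref{LipApprox}. A piece of the graph that rises only slightly above its neighbours can be omitted from the models at distant points, however different its slope is. Therefore \eqref{GradApprox} may fail.

\subsection{Segments and triangles}

\begin{proposition} \label{Prp_Segments}
If a $2$-field satisfies \eqref{LipApprox} with constant $L$, then it satisfies \eqref{GradApprox} with constant $10L$. Consequently, $\mathcal{F}(2, d) = \mathcal{G}(2, d)$ and
\[
  \lfloor (d + 3)/2 \rfloor \le N(2, d) \le 28 d + 8.
\]
\end{proposition}

\begin{proof}
Let $y \in D_f$ and $r = \| y - x \| > 0$. The function $T_y f$ belongs to $A(y)$ and equals $\Phi_y$ on a half of the ball $B(y, r)$. This half contains a ball of radius $r/2$, on a half of which $\Phi_x$ equals a single $\ell \in A(x)$. Thus on some ball of radius $r/4$ inside $B(y, r)$ one has
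\[
  | T_y f - \ell | = | \Phi_y - \Phi_x | \le \frac{L}{2} (r^2 + 4 r^2).
\]
Hence $\| \nabla f(y) - \nabla \ell \| \le 10 L r$. The bounds follow from Theorems~\ref{Thrm_Upper} and \ref{Thrm_Lower}.
\end{proof}

For triangles even a weaker conclusion fails. Following Zhang and Sra \cite{ZhangSra}, call a convex function \textit{piecewise smooth} if there are finitely many sets $X_i$ covering $\mathbb{R}^d$, subgradients $f'(x) \in \partial f(x)$ and $M > 0$ such that
\begin{equation} \label{PWS}
  f(y) - f(x) - \langle f'(x), y - x \rangle \le \frac{M}{2} \| y - x \|^2 \quad \forall x, y \in X_i, \; \forall i.
\end{equation}

\begin{theorem} \label{Thrm_Triangles}
There is a strongly convex function $f \in \mathcal{F}(3, 2)$, with an amenable and continuous hypodifferential mapping, that is not a finite maximum of $C^1$ functions on any neighbourhood of the origin and is not piecewise smooth. In particular, $N(k, d) = + \infty$ for all $k \ge 3$ and $d \ge 2$.
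\end{theorem}

\begin{proof}
Let $\beta(t) = t^2 \sin^2(\pi \log_2 t)$ for $t > 0$, and $\beta(t) = 0$ for $t \le 0$. The derivative $\beta'$ is Lipschitz with some constant $B$, and $\beta = \beta' = 0$ at zero and at the points $2^{-n}$. Let $\{ \lambda_n \}_{n \ge 1}$ be a sequence of rational numbers from $(0, 1)$ in which every finite string of such numbers occurs infinitely often. Put $\lambda(t) = \lambda_n$ on $[2^{-n}, 2^{-n+1})$, and $\lambda(t) = 0$ outside $(0, 1)$. Define
\[
  \varphi(s, t) = \max\{ 0, \; s, \; \lambda(t) s + \beta(t) \}, \qquad
  A(s_0, t_0) = \{ 0, \; s, \; \lambda(t_0) s + T_{t_0} \beta(t) \}.
\]
If $\lambda(t) = \lambda(t_0)$, then $\varphi(s, t)$ and $\Phi_{(s_0, t_0)}(s, t)$ differ by at most $B (t - t_0)^2 / 2$. Otherwise $\beta$ and $\beta'$ have a common zero between $t_0$ and $t$. In that case $\beta(t)$ and $T_{t_0} \beta(t)$ do not exceed $B (t - t_0)^2$, and both values lie between $\max\{ 0, s \}$ and $\max\{ 0, s \} + B (t - t_0)^2$. Thus \eqref{LipApprox} holds with $L = 2B$.

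At a discontinuity of $\lambda$ the third element of $A$ lies in the convex hull of the first two, and its distance to this hull tends to zero as $t_0$ approaches that point. Hence \eqref{Hypodiff} is continuous. Let $f = \varphi + L \| \cdot \|^2$ be the function from Lemma~\ref{Lemma_Convexify}.

Put $t_n = 2^{-n + 1/2}$, $s_n = - t_n^2 / (2 \lambda_n)$ and $y_n = (s_n, t_n)$. Only the third term of $\varphi$ is active at $y_n$, and $\nabla \varphi(y_n) = (\lambda_n, 2 t_n)$. Passing to subsequences on which $\lambda_n$ is constant, one sees that $\nabla f$ has infinitely many limit values at the origin. This is impossible for a finite maximum of $C^1$ functions. Adding dummy variables proves the assertion on $N(k, d)$.

Suppose that \eqref{PWS} holds. Fix integers $b \ge 2$ and $R > \max\{ 2, 16 M \}$. Take an occurrence of the string $R^{-b}, \ldots, R^{-1}$ so far along the sequence that $t_n \le R^{-b}$ for all its indices. For two of its indices $n < m$ one has $\lambda_m \ge R \lambda_n$ and $t_n^2 / (4 \lambda_n) \le s_m - s_n \le t_n$. Hence $\| y_m - y_n \|^2 \le 2 t_n^2$, and
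\[
  \langle \nabla f(y_m) - \nabla f(y_n), y_m - y_n \rangle \ge (\lambda_m - \lambda_n)(s_m - s_n)
  \ge \frac{R t_n^2}{8} > M \| y_m - y_n \|^2 .
\]
By \eqref{PWS} no two of these $b$ points lie in the same set $X_i$. Since $b$ is arbitrary, this is a contradiction.
\end{proof}

\begin{remark}
A variant of this example shows that \eqref{PWS} alone does not imply a finite max representation either. Let $\{ \lambda_n \}$ take every rational value in $[1/3, 2/3]$ infinitely often, and no other values. As above, $f$ is not a finite maximum of $C^1$ functions. Put $X_1 = \{ \varphi = 0 \}$ and $X_2 = \{ \varphi = s \} \setminus X_1$, and let $X_3$ be the rest of the plane. On $X_3$ one has $|s| \le 3 \beta(t)$, so that $|(\lambda(t) - \lambda(t_0)) s| \le B (t - t_0)^2 / 2$ for every $t_0$. Hence \eqref{PWS} holds when the subgradient on $X_i$ is taken from the $i$th element of the field.
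\end{remark}

\subsection{Functions of one variable}

On the line each model $\Phi_x$ is a convex piecewise affine function with at most $k - 1$ kinks. A finite representation always exists here, but it can be exponentially longer than in Theorem~\ref{Thrm_Upper}. We first bound the size of steep sets, and then show that the bound is attained.

\begin{lemma} \label{Lemma_LineUpper}
Let $f \in \mathcal{F}(k, 1)$ with constant $L$, let $m \ge 2$, and put $M = 40 m^2 L$. If there is an $M$-steep set $P$ of $m$ points, then $m \le (3^{k-1} + 1)/2$.
\end{lemma}

\begin{proof}
A \textit{gap} is a segment $I$ between neighbouring points of $P$. The right derivative $f'_+$ increases by more than $M |I| / 2$ on at least one half of $I$. Call one such half \textit{heavy}, and the other half \textit{light}.

Cut $P$ at a longest gap, cut the two resulting \textit{blocks} in the same way, and continue until all blocks are single points. The \textit{ancestors} of $x \in P$ are the gaps at which the blocks containing $x$ are cut, in the order of cutting. On each side of $x$, later ancestors are closer to $x$. Every ancestor $I$ lies within distance $m |I|$ of $x$.

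\textit{1. Each ancestor of $x$ produces a kink of $\Phi_x$.} Put $\varepsilon = 1/(5m)$. Let $r_1 < r_2$ be the distances from $x$ to the endpoints of the heavy half of an ancestor $I$. Let $I^*$ be the open interval of points on the same side of $x$ whose distance to $x$ is between $(1 - \varepsilon) r_1$ and $(1 + \varepsilon) r_2$.

Suppose that $\Phi_x$ is affine on $I^*$ with slope $\sigma$. Let $y$ be an endpoint of the heavy half, and $r = |y - x|$. If $r = 0$, then $f'_+(y) = \sigma$. If $r > 0$, then $f'_+(y)$ lies between the difference quotients of $f$ on $[y - \varepsilon r, y]$ and $[y, y + \varepsilon r]$, and \eqref{LipApprox} gives $|f'_+(y) - \sigma| \le 2 L r / \varepsilon$. Hence $f'_+$ increases on the heavy half by at most $4 L m |I| / \varepsilon = M |I| / 2$. This contradiction shows that $I^*$ contains a kink.

\textit{2. Distinct kinks.} Call an ancestor of $x$ \textit{free} if two conditions hold: its heavy half is the half farther from $x$, and the previous ancestor on the same side exists and has its heavy half nearer to $x$. Call all other ancestors \textit{charged}.

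Let $I$ be charged, and let $I'$ be an earlier ancestor on the same side. Their heavy halves are separated by the light half of an ancestor $I''$, which is either $I$ or the previous ancestor on that side. This light half occupies the distances from $r$ to $r + |I''|/2$ for some $r \le m |I''|$. Since $(1 + \varepsilon) r < (1 - \varepsilon)(r + |I''|/2)$, the intervals $I^*$ and $(I')^*$ are disjoint. Intervals on opposite sides of $x$ are disjoint as well. Hence each $x \in P$ has at most $k - 1$ charged ancestors.

\textit{3. Counting.} For a block $S$ put $a = 1$ if the gap adjacent to $S$ on the left exists and its heavy half touches $S$, and $a = 0$ otherwise. Define $b$ in the same way on the right. Suppose that each point of $S$ has at most $q$ charged ancestors among the gaps inside $S$. We claim that
\[
  \# S \le F(q, a + b), \qquad \text{where } F(q, s) = \frac{3^q + 1}{2} + s \, \frac{3^q - 1}{2}.
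\]
This is clear if $\# S = 1$. Otherwise $S$ is cut at a gap $I$ into a left block $S^-$ and a right block $S^+$. By symmetry we may assume that the heavy half of $I$ touches $S^-$. Then $I$ is charged for the points of $S^-$, so $q \ge 1$. For the points of $S^+$ it is free exactly when $a = 1$. By induction,
\[
  \# S \le F(q - 1, a + 1) + F(q - 1 + a, b).
\]
If $a = 1$, the right-hand side equals $(3^q - 1)/2 + F(q, b) = F(q, b + 1)$. If $a = 0$, it equals $3^{q-1} + F(q - 1, b) \le F(q, b)$. This proves the claim. For $S = P$ it gives $m \le F(k - 1, 0)$.
\end{proof}

For a finite nonnegative measure $\mu$ with bounded support put $u_{\mu}(y) = \frac12 \int |y - \tau| \, d\mu(\tau)$, so that $u_{\mu}'' = \mu$. If the support of $\mu$ is at distance at least $r > 0$ from $x$, then
\begin{equation} \label{DropMeasure}
  0 \le u_{\mu}(y) - T_x u_{\mu}(y) \le \frac{\mu(\mathbb{R})}{r} (y - x)^2 \quad \forall y \in \mathbb{R}.
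\end{equation}
Indeed, the difference vanishes for $|y - x| \le r$ and never exceeds $\mu(\mathbb{R}) |y - x|$.

A \textit{configuration} with parameters $(M, \delta)$ consists of a finitely supported measure $\mu$ of mass at most one and an $M$-steep set $P$ for $u_{\mu}$, both located in $[-\delta, \delta]$. We consider two types.
\begin{itemize}
\item Type $\mathrm{C}_j$, $j \ge 0$: the set $P$ has $(3^j + 1)/2$ points.
\item Type $\mathrm{A}_j$, $j \ge 1$: the set $P$ has $(3^{j-1} - 1)/2$ points, and $\mu$ has mass at least $3^{-j}$ both to the left and to the right of the whole set $P$. For $P = \emptyset$ this refers to the total mass.
\end{itemize}

\begin{lemma} \label{Lemma_LineLower}
For each type $\mathrm{C}_j$ or $\mathrm{A}_j$ there is $L > 0$ with the following property. For any $M, \delta > 0$ there is a configuration of this type with parameters $(M, \delta)$ such that $u_{\mu} \in \mathcal{F}(j + 1, 1)$ with constant $L$.
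\end{lemma}

\begin{proof}
We proceed in the order $\mathrm{C}_0, \mathrm{A}_1, \mathrm{C}_1, \mathrm{A}_2, \ldots$ For $\mathrm{C}_0$ take $\mu = 0$ and $P = \{ 0 \}$. For $\mathrm{A}_1$ take the unit mass at zero and $P = \emptyset$.

Let $t \in (0, 1/4]$ be small. A \textit{large part} is a configuration of type $\mathrm{A}_i$ with parameters $(3M, t^2)$ whose measure is multiplied by $1/3$. A \textit{small part} is a configuration of type $\mathrm{C}_i$ with parameters $(M/t, t^2)$ whose measure is multiplied by $t$. In both cases the set is $M$-steep. Translate three parts to the centres $-t$, $0$, $t$ according to the patterns
\[
  \mathrm{C}_j = (\mathrm{C}_{j-1}, \mathrm{A}_j, \mathrm{C}_{j-1}), \qquad
  \mathrm{A}_j = (\mathrm{A}_{j-1}, \mathrm{C}_{j-2}, \mathrm{A}_{j-1}).
\]
Add the measures and take the union of the sets. The total mass is at most one, and the number of points is correct, since
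\[
  (3^{j-1} + 1) + \frac{3^{j-1} - 1}{2} = \frac{3^j + 1}{2}, \qquad
  (3^{j-2} - 1) + \frac{3^{j-2} + 1}{2} = \frac{3^{j-1} - 1}{2}.
\]
In the second pattern the two large parts provide mass at least $3^{-j}$ on each side. In both patterns, neighbouring points from different parts are at most $3t$ apart and are separated by mass at least $3^{-j-1}$. Hence for small $t$ we obtain a configuration of the required type with parameters $(M, \delta)$.

Let us construct the model at a point $x$ as a sum of three terms. For a part with the nearest centre use its own model. The other two parts lie in segments of length $2t^2$ at distance at least $t/4$ from $x$. For a small one use the tangent at $x$, which by \eqref{DropMeasure} has error at most $4 (y - x)^2$. For a large one move its whole mass to its barycentre. This changes the function only on its segment, and there by at most $t^2 \le 16 (y - x)^2$.

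In the first pattern the resulting model has at most $j$ or $(j - 1) + 1$ kinks, depending on the nearest part. In the second it has at most $(j - 1) + 1$ or $(j - 2) + 2$ kinks. The error constant does not depend on $t$, $M$ or $\delta$.
\end{proof}

\begin{theorem} \label{Thrm_Line}
For every $k \ge 1$ one has $N(k, 1) = (3^{k-1} + 1)/2$. This value is attained by a strongly convex function with an amenable Lipschitzian approximation.
\end{theorem}

\begin{proof}
The upper bound follows from Corollary~\ref{Crlr_Steep} and Lemma~\ref{Lemma_LineUpper} with $m = (3^{k-1} + 3)/2$.

For each $n \ge 1$ take from Lemma~\ref{Lemma_LineLower} a configuration of type $\mathrm{C}_{k-1}$ with parameters $(n 4^n, 2^{-n-3})$. Multiply its measure by $4^{-n}$ and translate it to the centre $2^{-n}$. Let $\mu$ be the sum of these measures. Then $u_{\mu}$ has an $n$-steep set of $(3^{k-1} + 1)/2$ points for every $n$.

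For a given $x$ at most one $n$ satisfies $|x - 2^{-n}| < 2^{-n-2}$. For this summand, if it exists, use its own model, and replace all other summands by their tangents at $x$. By \eqref{DropMeasure} the additional error is at most $\sum_n 4^{-n} 2^{n+3} (y - x)^2 = 8 (y - x)^2$. Thus $u_{\mu} \in \mathcal{F}(k, 1)$. The function given by Lemma~\ref{Lemma_Convexify} retains these steep sets, and Corollary~\ref{Crlr_Steep} completes the proof.
\end{proof}

\begin{remark}
None of our upper bounds uses amenability or continuity of the hypodifferential mapping. The examples in Theorems~\ref{Thrm_Lower} and \ref{Thrm_Triangles} have both properties. For the example in Theorem~\ref{Thrm_Line} we do not claim continuity.
\end{remark}

\section{Conclusions}

We determined all pairs $(k, d)$ for which a Lipschitzian approximation with $k$ vertices forces a convex function on $\mathbb{R}^d$ to be a finite maximum of smooth functions: these are the pairs with $k \le 2$ or $d = 1$. If the hypodifferential also approximates the gradient, a finite representation always exists, and its worst-case length is of order $2^k d$ for $k \ge 2$. On the line both extremal numbers were found exactly, while for $d \ge 2$ our bounds differ by an absolute constant factor. Thus the method of hypodifferential descent can work with subproblems in $k$ variables on functions whose shortest minimax formulation is exponentially larger, or does not exist.

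\begin{thebibliography}{99}

\bibitem{Abbasov} M.~E. Abbasov. Hypodifferential descent for strongly convex max-functions: constant stepsize, two-phase rates, and metric scaling. arXiv:2612.06278, 2026.

\bibitem{ACP} G.~Alberti, M.~Cs\"ornyei, and D.~Preiss. Structure of null sets in the plane and applications. In \textit{European Congress of Mathematics}, pages 3--22. EMS, Z\"urich, 2005.

\bibitem{AzagraMudarra} D.~Azagra and C.~Mudarra. An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. \textit{J. Math. Anal. Appl.}, 446:1167--1182, 2017.

\bibitem{Chan} T.~M. Chan. Approximate nearest neighbor queries revisited. \textit{Discrete Comput. Geom.}, 20:359--373, 1998.

\bibitem{deBruijnErdos} N.~G. de Bruijn and P.~Erd\H{o}s. A colour problem for infinite graphs and a problem in the theory of relations. \textit{Indag. Math.}, 13:371--373, 1951.

\bibitem{DeLellisSpadaro} C.~De Lellis and E.~N. Spadaro. $Q$-valued functions revisited. \textit{Mem. Amer. Math. Soc.}, 211(991), 2011.

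\bibitem{DemRub} V.~F. Demyanov and A.~M. Rubinov. \textit{Constructive Nonsmooth Analysis}. Peter Lang, Frankfurt am Main, 1995.

\bibitem{Dilworth} R.~P. Dilworth. A decomposition theorem for partially ordered sets. \textit{Ann. of Math.}, 51:161--166, 1950.

\bibitem{Dolgopolik} M.~V. Dolgopolik. The method of codifferential descent for convex and global piecewise affine optimization. \textit{Optim. Methods Softw.}, 35:1191--1222, 2020.

\bibitem{Dolgopolik2} M.~V. Dolgopolik. Hypodifferentials of nonsmooth convex functions and their applications to nonsmooth convex optimization. arXiv:2303.13464, 2023.

\bibitem{DudaZajicek} J.~Duda and L.~Zaj\'{\i}\v{c}ek. Semiconvex functions: representations as suprema of smooth functions and extensions. \textit{J. Convex Anal.}, 16:239--260, 2009.

\bibitem{Griewank} A.~Griewank. On stable piecewise linearization and generalized algorithmic differentiation. \textit{Optim. Methods Softw.}, 28:1139--1178, 2013.

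\bibitem{HanLewis} X.~Y. Han and A.~S. Lewis. Survey descent: a multipoint generalization of gradient descent for nonsmooth optimization. \textit{SIAM J. Optim.}, 33:36--62, 2023.

\bibitem{Hirsch} M.~W. Hirsch. \textit{Differential Topology}. Springer, New York, 1976.

\bibitem{LinZhang} Z.~Lin and Z.~Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization. arXiv:2601.14680, 2026.

\bibitem{Matousek} J.~Matou\v{s}ek. \textit{Using the Borsuk--Ulam Theorem}. Springer, Berlin, 2003.

\bibitem{Rockafellar} R.~T. Rockafellar. Favorable classes of Lipschitz continuous functions in subgradient optimization. IIASA Working Paper WP-81-001, 1981.

\bibitem{Taylor} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \textit{Math. Program.}, 161:307--345, 2017.

\bibitem{ZhangSra} Z.~Zhang and S.~Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, 2025.

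\end{thebibliography}

\end{document}
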